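# On the Undecidability of the Clockwise Property for the Difference of Two Duhem Hysteresis Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ouyang, Andrieu and Jayawardhana gave simple conditions under which a scalar Duhem hysteresis operator has clockwise (CW) input-output dynamics. We show that no effective criterion characterizes this property for the difference of two such operators. For operators defined by $C^1$ semialgebraic functions of the output and the input, it is undecidable whether one dissipates at least as much energy as the other on every periodic input. This holds even if both satisfy the known CW conditions and their defining functions are uniformly as close as we wish to those of a single Dahl model. The number of input reversals needed to exhibit a violation has no computable bound. The result is applied to the passivity of a mechanical system with friction compensation.

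## 1. Introduction

The orientation of a hysteresis loop tells us whether an element absorbs energy or produces it. In duality with the counterclockwise property of Angeli [2], an operator $u\mapsto y$ is called clockwise (CW) if
$$\liminf_{T\to\infty}\int_0^T y(t)\dot u(t)\,dt>-\infty \tag{1}$$
for every input.

Ouyang, Andrieu and Jayawardhana [1] established (1) for a class of Duhem operators. Their main hypothesis is a sign condition on the two sides of the anhysteresis curve, and their storage function is explicit. The counterclockwise case is treated in [3], feedback stability in [4], and loops of mixed orientation in [5]; see also the survey [6].

In this paper we ask how far such criteria can be extended. Sums of CW operators are CW, so the next case is a difference $\Phi_1-\Phi_2$ of two operators covered by [1]. The question is then whether $\Phi_1$ always dissipates at least as much as $\Phi_2$. One might expect simple cycles, with two reversals per period, to settle it. They do for Preisach operators, whose losses split over rainflow cycles [7], and for two Dahl models (Section 4.1).

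In Theorem 1 we show that the question is undecidable for semialgebraic Duhem operators in any uniform neighborhood of the Dahl model. Thus effective characterizations of the CW property fail as soon as a second scalar memory variable is present.

The closest earlier results we know are the simulation of machines by planar maps and three-dimensional flows [8, 9], and the undecidability of uniform stability for continuous-time switched linear systems with three modes in dimension 94 [10]. A different notion of dissipation is undecidable for countable Markov chains [11]. Those constructions may choose how the variables interact. Here the two memory variables do not interact at all, and each forgets its initial value under every nonconstant periodic input. The input is also unrestricted, so every departure from the intended computation must be paid for through the single integral (1). We borrow the geometric coding of machines from [8, 9] and the methods of reversible computation from [13, 14].

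As an illustration, consider a unit mass with hysteretic friction $\Phi_1$, and a controller that cancels the friction using a model $\Phi_2$:
$$\ddot x=F_{\rm ext}-\Phi_1(x)+\Phi_2(x). \tag{2}$$
Without the last term, the system is passive from $F_{\rm ext}$ to $\dot x$ by [1]. In Section 4.2 we show that no algorithm can tell whether the compensation preserves passivity.

## 2. Duhem operators and counter machines

The Duhem operator maps a locally absolutely continuous input $u$ and an initial value $y(0)$ to the solution of
$$\dot y=f_1(y,u)\max\{0,\dot u\}+f_2(y,u)\min\{0,\dot u\}.$$
By rate independence we may use the total variation $s$ of $u$ as time. A prime on a signal denotes $d/ds$, so that $v:=u'=\pm1$ almost everywhere.

A function is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities with rational coefficients. This formula is what an algorithm receives. Compositions, inverses, derivatives and bounds of such functions are computable [16].

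A *spline* is a $C^3$ function that is polynomial, with real algebraic coefficients, on each of finitely many semialgebraic pieces. A *bump* is a compactly supported spline with values in $[0,1]$. We write $t_+=\max\{t,0\}$.

### 2.1. Operators near the Dahl model

In suitable units the Dahl model [15] has $f_1(\sigma,\xi)=1-\sigma$ and $f_2(\sigma,\xi)=1+\sigma$.

**Definition 1.** For $0<\varepsilon<1$, let $\mathcal D_\varepsilon$ be the class of Duhem operators with $C^1$ semialgebraic $f_1,f_2$ such that:

- **(D1)** $\sigma\,(f_1-f_2)(\sigma,\xi)<0$ whenever $\sigma\neq0$;
- **(D2)** $|f_1-(1-\sigma)|\le\varepsilon$ and $|f_2-(1+\sigma)|\le\varepsilon$ on $\mathbb R^2$;
- **(D3)** every nonconstant periodic input has a periodic response that attracts all responses exponentially.

These operators satisfy the hypotheses of [1, Theorem 1]. Indeed, (D1) gives its sign condition (A), with anhysteresis function $f_{an}=0$. By (D2), $f_2\ge1-\varepsilon$ for $\sigma\ge0$ and $f_1\ge1-\varepsilon$ for $\sigma\le0$. Hence unloading from above, or loading from below, reaches $\sigma=0$ transversally, and this supplies the intersecting function. In particular, every operator in $\mathcal D_\varepsilon$ is CW.

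The *loss* $W(u)$ of a nonconstant periodic input is $\oint y\,du$ over one period of the periodic response. We call $\Phi_1-\Phi_2$ CW if (1) holds with $y=y_1-y_2$ for all inputs and initial values.

### 2.2. Counter machines

A counter machine has finitely many states, and finitely many counters with values in $\{0,1,2,\dots\}$. An instruction is an arrow between states that does one of the following:

- it tests that counter $i$ is zero ($\mathsf Z_i$) or positive ($\mathsf P_i$);
- it increments counter $i$ ($+_i$), or decrements it provided it is positive ($-_i$);
- it does nothing.

Two instructions may leave the same state only if they are $\mathsf Z_i$ and $\mathsf P_i$ for one $i$. The machine is *reversible* if the same holds for instructions entering a state. A run stops when no instruction can be executed.

A machine $M$ *halts* if the run from its initial state with zero counters reaches its final state, which no instruction leaves. The number of steps is then denoted by $t_M$. Halting is undecidable [12].

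## 3. Main result

The construction has three ingredients: a machine that checks halting within a prescribed budget, a planar map that performs one step of this machine, and a loop along which two Duhem operators dissipate exactly the same energy.

### 3.1. A machine with a budget

**Lemma 1.** *From $M$ one can compute an integer $C_0$ and a reversible two-counter machine $M^*$, with a state $a$ whose only outgoing instruction is $\mathsf Z_2$, such that:*

1. *if $M$ halts, then $M^*$ has a periodic run through $a$;*
2. *if the run from $(a,N,0)$ lasts at least $C_0(N+1)$ steps, then $M$ halts, $t_M<C_0(N+1)$, and none of the first $t_M$ steps of this run enters $a$.*

The proof is in Appendix A.

### 3.2. The planar map and its moves

Number the states of $M^*$ by $q=0,1,\dots$, with $a=0$. Put
$$I=[-\tfrac18,\tfrac32],\qquad I_{\mathsf Z}=[\tfrac12,\tfrac32],\qquad I_{\mathsf P}=[-\tfrac18,\tfrac38].$$
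To an instruction $q\to q'$ assign the rectangle $(10q,10q)+I\times I$, with the $i$-th factor replaced by $I_{\mathsf Z}$ for $\mathsf Z_i$, and by $I_{\mathsf P}$ for $\mathsf P_i$ or $-_i$. The *instruction map* on this rectangle subtracts $(10q,10q)$, multiplies the $i$-th coordinate by $1/4$ for $+_i$ or by $4$ for $-_i$, and adds $(10q',10q')$.

Let $D$ be the union of these disjoint rectangles, and let $X_1,X_2$ be its projections. The rectangles of each state form a product set, so
$$D=\{x:\ x_1\in X_1,\ x_2\in X_2,\ |x_1-x_2|\le3\}. \tag{3}$$

The *level* of $t\in(0,3/2]$ is the integer $N\ge0$ with $4^Nt\in(3/8,3/2]$. A point $(10q+t_1,10q+t_2)$ *represents* $(q,N_1,N_2)$ if each $t_i$ has level $N_i$. If such a point lies in $D$, the corresponding instruction can be executed, and the image represents the next configuration.

The points with $t_i=4^{-N_i}$ are called *exact*, and the instruction maps preserve exactness. An exact point whose configuration has a successor satisfies
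$$\operatorname{dist}(x_i,\mathbb R\setminus X_i)\ge\tfrac18\quad(i=1,2),\qquad |x_1-x_2|\le1. \tag{4}$$

A *profile* is a spline on $\mathbb R$ that is affine near $\pm\infty$. Fix $1<b<2$. A *move with index $i\in\{1,2\}$* is given by two profiles $\varphi,\tilde\varphi$ with positive derivatives. It first slides $x\in\mathbb R^2$ parallel to $(1,b)$ until its $i$-th coordinate is $-\varphi(x_i)$. It then slides the point parallel to $(1,1)$ until that coordinate is $\tilde\varphi^{-1}(\varphi(x_i))$. Each move will be performed by two input reversals.

**Lemma 2.** *There are integers $n>n_0\ge1$ and a sequence of $n$ indices, all independent of $M$, with the following property. The instruction maps extend to a map $\Theta:\mathbb R^2\to\mathbb R^2$ such that, for all rational $b\in(1,2)$ and $\lambda>0$, the map $\lambda^{-2}\Theta$ is a composition of $n$ computable moves with these indices. The first $n_0$ moves compose to $(x_1,x_2)\mapsto(x_1-x_2,x_2)$.*

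The proof is in Appendix B.

### 3.3. The reference loop

We describe the two operators by internal variables:
$$u'=v,\qquad z_i'=V_i(z_i,u),\qquad y_i=h_i(z_i,u),\qquad i=1,2. \tag{5}$$
Write $\zeta=(z_1,z_2,u)$. Let $\ell=3n+3$, and let $\bar u$ be the periodic input of slope $\pm1$ with successive reversal values
$$6,\ 3,\ 6,\ 3,\ \dots,\ 6,\ -\ell,$$
where $6$ occurs $n$ times. Its period is $4\ell$. Monotone pieces of a trajectory are called *legs*, and their endpoints are called *corners*.

A *separable cost* is a finite sum of terms $|V_i(z_i,u)|\,q(z_i,u,v)$, where $q(\cdot,\cdot,\pm1)$ are splines with compact support disjoint from the diagonal $z_i=u$.

**Lemma 3.** *Let $0<\varepsilon<1$. There are rational numbers $\mu>0$, $m\in(0,\frac13)$, $b\in(1,2)$, semialgebraic $C^3$ functions $V_1,V_2$ with the sign of $u-z$, and a function $B(\zeta,v)\ge0$, such that:*

1. *The input $\bar u$ has a periodic response, the reference loop, with $-\frac12<\bar z_1<\bar z_2<\frac12$. Its corners have algebraic coordinates, and each projection $(\bar z_i,\bar u)$ is a simple closed curve.*
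2. *For $|z|\le1$ and $2\le|u|\le\ell+1$, we have $V_1=m\operatorname{sgn}u$, and $V_2/V_1$ is a spline in $u$ alone, equal to $1$ for $u\le4$ and to $b$ on $[5,7]$. Near the loop, a monotone passage of $u$ across $[-2,2]$ multiplies deviations of $z_i$ by $\lambda=(1-m)/(1+m)$.*
3. *$B$ vanishes near each closed leg when $v$ is the direction of that leg. It has a positive lower bound on the set where $|u+4|\le\frac12$, $|z_1|\le1$ and $u-z_2\notin[-\ell-3,-\frac12]$.*
4. *From any separable cost $L$ one can compute $\nu\in(0,1]$ and functions $h_1,h_2$, bijective in $z$, such that the operators $\mu u\mapsto\mu y_i$ belong to $\mathcal D_\varepsilon$ and*
$$(y_1-y_2)v=\frac{d}{ds}H(\zeta)+B+\nu L \tag{6}$$
*almost everywhere along every trajectory, with $H$ continuous and bounded below.*

The proof is in Appendix C.

### 3.4. The difference of two clockwise operators

**Theorem 1.** *Fix $0<\varepsilon<1$. From a counter machine $M$ one can compute $\Phi_1,\Phi_2\in\mathcal D_\varepsilon$, with losses $W_1,W_2$, such that:*

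1. *If $M$ does not halt, then $\int_0^T(y_1-y_2)\dot u\,dt$ is bounded below by a constant depending only on the two operators and on $u(0),y_1(0),y_2(0)$. Hence $\Phi_1-\Phi_2$ is CW, and $W_1(u)\ge W_2(u)$ for every nonconstant periodic $u$.*
2. *If $M$ halts, then some piecewise linear periodic input has $W_1(u)<W_2(u)$. For this input the integral tends to $-\infty$ from all initial outputs. Every periodic input with $W_1(u)<W_2(u)$ reverses at least $t_M$ times per period.*

The proof is in Appendix D, and its principle is as follows. The deviations of $z_1,z_2$ from the reference loop store a configuration of $M^*$, and one turn with correctly placed reversals performs one step at no cost. Any other behavior is penalized. On passing through $(a,N,0)$, the input collects a reward that is exponentially small in $N$. If $M$ does not halt, the run fails within $O(N+1)$ turns, and the penalty incurred in that time outweighs the reward.

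**Corollary 1.** *For every $0<\varepsilon<1$, the following hold for pairs $\Phi_1,\Phi_2\in\mathcal D_\varepsilon$.*

1. *It is undecidable whether $\Phi_1-\Phi_2$ is CW, and whether $W_1\ge W_2$ on all nonconstant periodic inputs.*
2. *No computable function of the pair bounds the number of reversals needed to obtain $W_1<W_2$ when this is possible.*
3. *Every sufficient condition for the CW property with finite, algorithmically checkable certificates misses some CW difference.*

*Proof.* An algorithm in (1), or a bound in (2), would decide halting. A condition missing no CW difference would allow us to enumerate the machines that do not halt. ∎

**Remark 1.** Our defining functions depend on $u$ as well as on $y$, as [1] allows, and the size of their description grows with $M$. Their closeness to the Dahl model is in the uniform norm only. The deficit $W_2-W_1$ may be extremely small, so the theorem concerns the exact CW property and makes no claim about comparison up to a tolerance.

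## 4. Examples

### 4.1. Two Dahl models

For exact Dahl models the comparison is elementary. Let $y'=\rho(v-y/F_c)$, and let $v$ have period $S$ and Fourier coefficients $\hat v_j$ at the frequencies $\omega_j=2\pi j/S$. Parseval's identity gives
$$W=S\sum_j|\hat v_j|^2\left(\frac1{F_c}+\omega_j^2\frac{F_c}{\rho^2}\right)^{-1}.$$
Hence $W_1\ge W_2$ on all periodic inputs if
$$F_{c,1}\ge F_{c,2}\qquad\text{and}\qquad \rho_1^2/F_{c,1}\ge\rho_2^2/F_{c,2}.$$
A simple cycle of range $A$ has loss
$$2F_cA-\frac{4F_c^2}{\rho}\tanh\frac{\rho A}{2F_c}.$$
This is asymptotic to $2F_cA$ for large $A$ and to $\rho^2A^3/(6F_c)$ for small $A$, so both inequalities are also necessary. Two reversals therefore suffice for Dahl models, whereas no computable number suffices in any of the classes $\mathcal D_\varepsilon$.

### 4.2. A second-order system with friction compensation

For the system (2) we have
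$$\int_0^TF_{\rm ext}\dot x\,dt=\Big[\tfrac12\dot x^2\Big]_0^T+\int_0^T(y_1-y_2)\dot x\,dt.$$
Take the operators of Theorem 1. If $M$ does not halt, the available storage is finite at every state, and the system is passive [17].

If $M$ halts, reparametrize the input of part (2) as a $C^2$ periodic motion by slowing down at its reversals. The force that produces this motion extracts the energy $W_2-W_1>0$ in each period of the periodic response, so the system is not passive. Passivity of (2) is therefore undecidable for $\Phi_1,\Phi_2\in\mathcal D_\varepsilon$.

## 5. Conclusion

Every operator in $\mathcal D_\varepsilon$, and every sum of such operators, is CW by [1]. We have shown that the same property is undecidable for the difference of two of them. An exact and effective test for passive friction compensation must therefore restrict the models further. We leave open whether it is enough to require that $f_1,f_2$ be polynomial, or independent of $u$.

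## Appendix A. Proof of Lemma 1

We follow the history and prime-coding constructions of [12, 14], with one extra prime as a budget. The *mirror* of a reversible machine is obtained by reversing its arrows and exchanging $+_i$ with $-_i$. It performs the runs of the machine backwards.

Let $\mathrm{Div}_r$ be the reversible block
$$\text{entry}\xrightarrow{\mathsf Z_2}c_0,\qquad c_j\xrightarrow{\mathsf Z_1}\text{exit}_j\quad(0\le j<r),$$
$$c_j\xrightarrow{\mathsf P_1,\,-_1}c_{j+1}\quad(j<r-1),\qquad c_{r-1}\xrightarrow{\mathsf P_1,\,-_1,\,+_2,\,\mathsf P_2}c_0,$$
where a list of labels denotes a path through new states. It takes $(N,0)$ to $(0,\lfloor N/r\rfloor)$ at exit $N\bmod r$, in at most $4N+2$ steps. Its mirror $\mathrm{Mul}_r$ takes $(0,h)$ at entry $j$ to $(rh+j,0)$.

First we make $M$ reversible. Add a new initial state leading to the old one, and two new counters. If $r\ge2$ instructions enter a state, redirect them to the $r$ entries of a copy of $\mathrm{Mul}_r$ on the new counters. Follow this by $\mathrm{Div}_1$, whose exit is the state in question. Halting is preserved.

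Next assign distinct primes $p_i$ to the counters, and choose a prime $p_0>2\max_{i\ge1}p_i$. Counter $i$ will be the exponent of $p_i$ in an integer $N\ge1$, stored as $(N,0)$. We use three kinds of reversible blocks.

- Joining exit $0$ of $\mathrm{Div}_r$ to entry $0$ of $\mathrm{Mul}_{r'}$ multiplies $N$ by $r'/r$. The run stops if $r\nmid N$.
- A *branch* is $\mathrm{Div}_{p_i}$ with exit $0$ joined to one copy of $\mathrm{Mul}_{p_i}$ and the other exits joined to a second copy, each at the entry with the same number. It preserves $N$ and has two exits, according to whether $p_i\mid N$.
- A *merge* is the mirror of a branch.

Replace each state by a division by $p_0$, preceded by a merge if tests enter the state, and followed by a branch if tests leave it. Replace $\pm_i$ by multiplication by $p_i^{\pm1}$, and each test by a connection from the appropriate exit to the appropriate entry. In front of everything put branches that stop unless none of the $p_i$, $i\ge1$, divides $N$. Call the first entry $a$.

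The resulting machine is reversible. Each simulated step takes $O(N)$ steps and at least halves $N$. Hence every run from $(a,N,0)$ stops in fewer than $C_0(N+1)$ steps, with $C_0$ computable. It reaches the exit $a'$ of the final state only if $M$ halts, and then it has lasted at least $t_M$ steps. If $M$ halts, it does reach $a'$ when $N$ is a large power of $p_0$.

Finally, as in [13], we undo the computation. Add a mirror copy of the machine, with idle instructions from $a'$ to its copy and from the copy of $a$ to $a$. This is $M^*$. Runs that reach $a'$ become periodic, and the other runs are unchanged. ∎

## Appendix B. Proof of Lemma 2

For a profile $g$, define the shears
$$\mathcal L_g(x)=(x_1,\,x_2-g(x_1)),\qquad \mathcal U_g(x)=(x_1+g(x_2),\,x_2).$$
A numerical subscript $c$ stands for $g(t)=ct$.

A move with $\tilde\varphi=\varphi$ equals $\mathcal L_{(b-1)(\mathrm{id}+\varphi)}$ if its index is $1$, and $\mathcal U_{(1-1/b)(\mathrm{id}+\varphi)}$ if its index is $2$. Since $1<b<2$, every shear with $g'\ge1$ is a single move.

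The matrix $\mathcal U_{1/c}\mathcal L_c$ has trace $1$ and determinant $1$, so it has order six. Therefore
$$\mathcal L_{-c}=(\mathcal U_{1/c}\mathcal L_c)^5\,\mathcal U_{1/c},\qquad \mathcal U_{-c}=(\mathcal L_{1/c}\,\mathcal U_c)^5\mathcal L_{1/c}. \tag{7}$$
Taking $c=1$ yields $\mathcal L_{-1}$ and $\mathcal U_{-1}$, and hence all shears with $g'\ge0$. Then (7) yields $\mathcal L_{-c}$ and $\mathcal U_{-c}$ for every $c>0$, and hence all shears. A map that applies a profile with positive derivative to one coordinate is a move with $\tilde\varphi=\mathrm{id}$, followed by a shear. In each case the number of moves and their indices do not depend on the profile or on $b$.

Number the instruction rectangles by $j$. Two rectangles of the same state have equal projections on one axis and disjoint projections on the other. A horizontal shear, shifting some rectangles by $4$, thus makes all the first projections disjoint. A vertical and a horizontal shear then translate rectangle $j$ so that its lower left corner is $(10j,10j)$. Let $\Sigma$ be the composition of these three shears.

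The image rectangles lie in the squares $(10q,10q)+[-\frac12,\frac32]^2$. By reversibility they have the same projection property, so they give a similar map $\tilde\Sigma$.

In the new positions both projections are disjoint and ordered by $j$. Hence there are profiles $\varphi_1,\varphi_2$ with positive derivatives, affine on the relevant intervals, such that
$$\Theta=\tilde\Sigma^{-1}\circ(\varphi_1\times\varphi_2)\circ\Sigma$$
extends all the instruction maps. Precede this factorization by $\mathcal U_{-1}$ and then $\mathcal U_1$, and follow it by multiplication of each coordinate by $\lambda^{-2}$. ∎

## Appendix C. Proof of Lemma 3

Put $w=u-z$ and $R=\ell+2$, and fix a rational $\mu>0$ with $\mu(R+1)<\varepsilon/2$. We take first $m$, and then $b-1$, sufficiently small.

**Step 1: the dynamics.** Let $\vartheta$ be an odd spline with $\vartheta'>0$ on $(-1,1)$ and $\vartheta=1$ on $[1,\infty)$. Set
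$$\psi=\frac{m\vartheta}{\sqrt{1-m^2+m^2\vartheta^2}}.$$
Then $\psi$ is odd, $\psi=m$ on $[1,\infty)$, $\psi'>0$ on $(-1,1)$, and $\psi'=O(m)$. Let $\omega$ be an odd nondecreasing spline with $\omega=0$ on $[0,R]$ and $\omega(w)=w$ for $w\ge R+1$. Choose bumps as follows.

| bump | equal to $1$ on | supported in |
|---|---|---|
| $\chi_1$ | $[-R,R]$ | $[-R-1,R+1]$ |
| $\chi_2$ | $[5,7]$ | $[4,8]$ |
| $\chi_3$ | $[\frac12,R+1]$ | $[\frac14,R+2]$ |
| $\chi_4$ | $[-2,2]$ | $[-3,3]$ |

Define
$$V_1=\psi(w)+\mu\big[\chi_1(u)\omega(w)+(1-\chi_1(u))w\big],$$
$$V_2=\frac{V_1}{1-\beta},\qquad \beta=\Big(1-\frac1{1+(b-1)\chi_2(u)}\Big)\chi_3(w).$$
Both functions have the sign of $w$, and $V_2-V_1=\beta V_2\ge0$. Also $\partial_zV_1\le0$, and $\partial_zV_1$ is bounded away from zero on the support of $\partial_z\beta$. For small $b-1$ we thus have $\partial_zV_i\le0$ for both $i$, with strict inequality on the diagonal.

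For any nonconstant periodic input, the period map of $z_i$ is therefore increasing and $1$-Lipschitz. It preserves $[\min u,\max u]$, so it has a fixed point. The corresponding periodic solution must meet the diagonal, so the derivative at the fixed point is less than $1$. Hence this solution attracts all others exponentially, which will give (D3).

**Step 2: the loop.** The first assertion of (2) is immediate. In a monotone passage across $|w|\le1$, with $|z|\le1$, we have $w'=\pm1-\psi(w)$. Its duration is the algebraic number
$$\tau_*=\int_0^1\frac{2\,dw}{1-\psi^2}=2+\frac{2m^2}{1-m^2}\int_0^1\vartheta^2\,dw.$$
Before the passage $z+mu$ is constant, and after it $z-mu$ is constant. If the passage starts at $u=u_e$, these constants are $(1+m)u_e\pm1$ and $(1-m)(u_e\pm\tau_*)\mp1$. The passage map is thus affine, with slope $\lambda$ and algebraic coefficients. This proves (2).

The input $\bar u$ spends time $2\ell$ on each side of $0$. Since $\vartheta$ is odd, $\int_0^{4\ell}\vartheta(\bar u-z)\,ds=-4z$ for constant $|z|\le1$. The period map of $z_1$ is therefore $z\mapsto z-4mz+O(m^2)$ for $|z|\le\frac12$, and so $\bar z_1=O(m)$.

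Based at a corner, both period maps are affine on this interval, with slope $\lambda^2$ and algebraic coefficients. Hence the corners are algebraic, and $\bar z_2\to\bar z_1$ as $b\to1$. Comparison of solutions gives $\bar z_2>\bar z_1$, because $V_2\ge V_1$, with strict inequality on part of the loop.

Each projection consists of one arc in $w>0$, on which $z$ strictly increases, and one arc in $w<0$, on which it strictly decreases. It is therefore simple. This proves (1).

**Step 3: the function $B$.** Let $J_+$ and $J_-$ be the arcs of $(\bar z_1,\bar u)$ with $|w|\le1$ on which $v=1$ and $v=-1$, respectively. On $J_+$ the value of $\bar z_1$ is within $2m$ of its minimum, and on $J_-$ it is within $2m$ of its maximum. These extremes differ by at least $8m$. So there is a rational $z_*$ with $z<z_*$ on $J_+$ and $z>z_*$ on $J_-$.

On $J_+$ the difference $\psi(w)-\psi(u-z_*)$ is nonnegative. It vanishes only at $w=-1$, where $u-z_*<0$. The symmetric statement holds on $J_-$. By compactness, for a small rational $\alpha\in(0,m]$ the function $r(u)=\psi(u-z_*)+\alpha(u-z_*)$ satisfies
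$$\pm\big(\psi(w)-r(u)\big)>0\quad\text{on }J_\pm.$$
Take a spline $A$ with $|A'|\le1$ and $A'=\operatorname{sgn}$ outside a sufficiently small neighborhood of $0$. Put
$$k(z,u)=\chi_4(u)\big[A(\psi(w)-r(u))-A(-r(u))\big].$$
Then $k$ vanishes on the diagonal and $\|k\|_{C^1}=O(m)$. Near $J_\pm$ it equals $\pm\psi(w)$ plus a function of $u$. It does not depend on $b$.

Let $P(u)\ge1/\mu$ be a bounded spline with $0\le P'\le1$, and with $P'=1$ on $[-R-1,R+1]$. Write
$$d=z_2-z_1,\qquad \Delta=V_1(z_1,u)-V_1(z_2,u),\qquad \Delta_k=k(z_1,u)-k(z_2,u).$$
Then $d\,\Delta\ge0$, $|\Delta_k|\le|\Delta|$, and $d'=(\beta V_2)(z_2,u)-\Delta$. Define
$$B_0=P\Delta+v\big[(1-P')d-P\Delta_k\big],\qquad B=B_0+K\,\mathbf 1_{\{d<0\}}\,d',$$
where $K=1+2\max P$.

The bracket has modulus at most $P|\Delta|$. For $|u|\le R+1$ this follows from $P'=1$. Otherwise it follows from $\Delta_k=0$ and $|\Delta|\ge\mu|d|$. Thus $B\ge0$ when $d\ge0$. When $d<0$ we have $d'\ge|\Delta|$, so $B\ge|\Delta|$.

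Near a leg, with $v$ its direction, we have $d>0$ and $B=P(\Delta-v\Delta_k)$. If the two values $u-z_i$ are both $\ge1$ or both $\le-1$, then $\Delta=\Delta_k=0$. Otherwise, since $b-1$ is small, both points $(z_i,u)$ are near $J_v$, and $\Delta_k=v\Delta$. In either case $B=0$.

On the set described in (3) the bracket vanishes, so $B\ge|\Delta|$. There $V_1(z_1,u)=-m$, while $V_1(z_2,u)$ is either at least $-\psi(\frac12)>-m$ or at most $-m-\mu(R+1)$. This proves (3).

**Step 4: the outputs.** Let $q^\pm(z,u)$ be $C^3$ functions with compact support off the diagonal, and let $V$ be $V_1$ or $V_2$. Set
$$Q(z,u)=\int_u^z\frac{q^++q^-}{2}(t,u)\,dt,\qquad e=\frac{q^+-q^-}{2}\,V-\partial_uQ.$$
Along $z'=V$, $u'=v$, the chain rule gives
$$e\,v=q^vV-Q'. \tag{8}$$
The function $Q$ is bounded. The function $e$ is $C^2$, is bounded together with its gradient, and vanishes near the diagonal. Moreover $\partial_ze$ has compact support.

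Apply this construction to each term of $\nu L$, and to the term $P\beta V_2$ in the plane $(z_2,u)$. Let $e_i,Q_i$ be the sums obtained in the plane $(z_i,u)$. They are semialgebraic, since each integrand is a spline multiplied by a semialgebraic function of $u$. Define
$$h_1=w-Pk+e_1,\qquad h_2=w-Pk-e_2.$$
The formula for $d'$ gives
$$v(d-P\Delta_k)=\frac{d}{ds}(Pd)+B_0-P\beta V_2.$$
Adding (8) proves (6), with
$$H=Pd+K(-d)_+-Q_1-Q_2,$$
which is bounded below.

Choosing $m$, $b-1$ and $\nu$ small, in this order, makes $h_i-w$ as small as we wish in $C^1$, and makes $(\partial_zh_i+1)V_i$ uniformly small. Only $\nu$ depends on $L$. In particular $h_i(\cdot,u)$ is a decreasing diffeomorphism of $\mathbb R$ that vanishes at $z=u$. Eliminating $z$ from (5) gives a Duhem operator with the $C^1$ semialgebraic defining functions
$$f_1=\partial_uh_i+V_i\,\partial_zh_i,\qquad f_2=\partial_uh_i-V_i\,\partial_zh_i.$$
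Since $V_i$ and $y_i$ both have the sign of $w$, (D1) holds. Since $|V_1-\mu w|\le m+\mu(R+1)$ and $V_2-V_1=O(b-1)$, we also obtain $|f_1-(1-\mu y_i)|\le\varepsilon$ and $|f_2-(1+\mu y_i)|\le\varepsilon$. Multiplying input and output by $\mu$ gives (D2), and (D3) follows from Step 1. ∎

## Appendix D. Proof of Theorem 1

Fix the data of Lemma 3, which do not depend on $M$, and take the moves of Lemma 2 for these $b$ and $\lambda$. We work with (5), since the final change of units only multiplies the work by $\mu^2$.

A small rational scale $\eta>0$ will be fixed in Step 2. The positive constants $c,C_1,C$ chosen afterwards may depend on $M$ and $\eta$. All these numbers are computable: the estimates use only the fixed data, $C_0$, and bounds for the given splines and their derivatives.

**Step 1: guided trajectories.** The *first gate* is the point $u=-4$ on the rising leg from $-\ell$ to $6$. Starting there, assign the $j$-th move to the $j$-th maximum of $\bar u$ and the following minimum. The *second gate* is the point $u=7/2$ on the rising leg after move $n_0$.

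Write a leg as a graph $z_i=\bar z_i(u)$, extended linearly past its corners. For $|u|\ge2$, define coordinates relative to this leg by
$$x_i=\frac{z_i-\bar z_i(u)}{\lambda^{l}\eta},$$
where $l\in\{0,1,2\}$ counts the passages across $[-2,2]$ since the first gate. On approaching the first gate we reset $l$ to $0$. By Lemma 3(2), and apart from this reset, motion near the leg in its direction preserves $x$.

Consider a corner whose move has index $i$, and let $v_0$ be the incoming direction. Let $x^-$ and $x^+$ be the $i$-th coordinates relative to the incoming and outgoing legs. Near the corner they are affine functions of $(z_i,u)$, and along any trajectory
$$(x^\mp)'=\frac{V_i\,(1\mp vv_0)}{\lambda^l\eta}.$$
Define the switching function
$$S=\operatorname{sgn}(V_i)\cdot\begin{cases}x^++\varphi(x^-)&\text{at a maximum},\\ \tilde\varphi(x^+)+x^-&\text{at a minimum}.\end{cases}$$
Near the corner it satisfies
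$$S'\ge c\qquad\text{for both values of }v. \tag{9}$$
This is the transversal crossing condition familiar from bang-bang control [18].

A *guided trajectory* follows the direction of each leg and reverses near the corner when $S=0$. A reversal changes $x$ by a multiple of $(V_1,V_2)$. This vector is parallel to $(1,b)$ at maxima and to $(1,1)$ at minima, so each pair of reversals performs its move. Including the reset of $l$, one turn takes $x$ to $\lambda^2\lambda^{-2}\Theta(x)=\Theta(x)$. At the second gate the first coordinate is $x_1-x_2$.

We only use turns that start with $x\in X_1\times X_2$. Their intermediate coordinates are bounded independently of $\eta$. For small $\eta$ they are therefore well defined, stay within $O(\eta)$ of the current leg, and last at most $4\ell+1$.

**Step 2: the cost.** For each point of the reference loop choose an index $i$ with $\bar z_i\ne\bar u$. This is possible because $\bar z_1<\bar z_2$. At a corner choose the index of its move, and at the gates choose $i=1$.

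In the plane $(z_i,u)$ take a bump $\chi$ equal to $1$ near the projected point. Its support should miss the diagonal and every closed leg not containing the point. At a corner, it should also lie in the neighborhood where (9) holds. These choices are possible by Lemma 3(1) and (2).

By compactness, finitely many such bumps, including those of the corners and gates, have the following property for some $r_0>0$: on each ball of radius $r_0$ in $\mathbb R^3$ centered on the loop, one of them is identically $1$. The bumps and $r_0$ do not depend on $M$. Define
$$\pi_0=\sum_{\text{non-corners}}|V_i|\,\chi\,\mathbf 1_{\{v\ne v_{\rm leg}\}}+\sum_{\text{corners}}|V_i|\,\chi\,(vv_0S)_+^4.$$

Let $\chi_G,\chi_{G'}$ be the bumps of the two gates. Choose a rational $u_0\in(0,\frac12)$ such that $\chi_G=1$ near the part of its leg with $|u+4|\le u_0$. Let $\gamma(u)$ be a bump supported in this interval and equal to $1$ near $-4$.

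Now fix $\eta$ small enough that the following hold:

- guided trajectories stay within $r_0/4$ of the loop, and $\eta<r_0$;
- they meet the support of each bump only on the leg or legs to which it belongs, so that $\pi_0=0$ along them;
- $\chi_G=1$ within distance $\eta$ of their rising passages through $|u+4|\le u_0$, and the same holds for $\chi_{G'}$ on a fixed interval around the second gate.

For a finite union $X$ of compact intervals with rational endpoints, choose a spline $\theta_X:\mathbb R\to[0,1]$. It should equal $1$ within distance $1/16$ of $\mathbb R\setminus X$, and $0$ at distance at least $1/8$ from $\mathbb R\setminus X$. Let $\chi_5$ be a bump supported in $(-\infty,0)$ and equal to $1$ on $[-\ell-3,-\frac12]$. The *penalty* is
$$\begin{aligned}\pi={}&\pi_0+|V_1|\chi_G\,\theta_{X_1}(x_1)+\mathbf 1_{\{v=1\}}|V_2|\,\gamma(u)\chi_5(u-z_2)\,\theta_{X_2}(x_2)\\&+|V_1|\chi_{G'}\,\theta_{[-3,3]}(x_1).\end{aligned}$$
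The last term uses the affine coordinates at the second gate, and the two before it use those at the first gate. These three terms test the three conditions in (3).

Let $\chi_6$ be a bump equal to $1$ on $[0,1]$ and supported in $[-1,\frac32]$. In the coordinates of the first gate, the *reward* is
$$\varrho=|V_1|\,\gamma(u)\,\chi_6(x_1)\,(x_1/2)_+^{p},$$
with an integer $p\ge4$ to be chosen. If $x_1$ has level $N$, then
$$\varrho\le\gamma(u)\,\kappa^{N+1},\qquad \kappa=(3/4)^p. \tag{10}$$
The operators $\Phi_1,\Phi_2$ are those of Lemma 3(4) for the separable cost $L=\pi-\varrho$.

**Step 3: a small penalty forces tracking.** Let $\zeta^*$ be a guided trajectory on $[0,\tau]$. Let $\zeta$ be any trajectory with the same initial point, and put $E=\int_0^\tau\pi_0(\zeta,v)\,ds$. We claim that
$$\max_{[0,\tau]}|\zeta-\zeta^*|\le C_1^{\tau+1}E^{1/5}, \tag{11}$$
provided that the right-hand side is at most $r_0/4$.

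First consider an interval $[0,\tau_0]$ so short that trajectories near the loop move by at most $r_0/4$, and allow an initial error $e_0\le r_0/4$. Both trajectories then remain in a ball on which one bump is $1$. Gronwall's inequality gives
$$|\zeta(s)-\zeta^*(s)|\le C_1\big(e_0+\operatorname{meas}\{t\le s:\ v(t)\ne v^*(t)\}\big). \tag{12}$$
If the bump does not belong to a corner, the measure in (12) is at most $\min\{\tau_0,E/c\}=O(E^{1/5})$.

Suppose that it belongs to a corner. By (9) there is $s_0\in[0,\tau_0]$ such that $S(\zeta)<0$ before $s_0$, $S(\zeta)>0$ after $s_0$, and $|S(\zeta(s))|\ge c|s-s_0|$. Define $s_0^*$ in the same way for $\zeta^*$.

Whenever $v$ departs from the rule "$v_0$ before $s_0$, and $-v_0$ after $s_0$", we have $\pi_0\ge c|s-s_0|^4$. These times therefore have measure $O(E^{1/5})$. The guided trajectory obeys the corresponding rule exactly. By (12), the error at time $\min\{s_0,s_0^*\}$ is $O(e_0+E^{1/5})$.

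If $s_0\ne s_0^*$, then at that time one of the two values of $S$ is nonnegative, and the other is at most $-c|s_0-s_0^*|$. Since $S$ is Lipschitz, $|s_0-s_0^*|=O(e_0+E^{1/5})$.

In both cases (12) now bounds the error on $[0,\tau_0]$ by $O(e_0+E^{1/5})$. Iterating over consecutive intervals, and enlarging $C_1$, proves (11).

**Step 4: a small penalty certifies halting.** Call $s$ a *starting time of level $N$* if, at time $s$, we have $|u+4|\le u_0$, $x_2\in X_2$, and $x_1\in(0,\frac32]$ has level $N$. We claim that there is $C\ge1$, independent of $p$, with the following property. If $s$ is such a time and
$$\int_s^{s+C(N+1)}\pi<C^{-(N+1)}, \tag{13}$$
then $M$ halts, and for $t_M$ turns $\zeta$ stays within $\eta/100$ of the guided trajectory $\zeta^*$ from $\zeta(s)$.

The initial coordinates $x$ lie in $X_1\times X_2$. Put $J=C_0(N+1)$. For large $C$, (11) and (13) give $|\zeta-\zeta^*|\le\eta/100$ for as many of the first $J+1$ turns as are defined. At the gates the coordinates of the two trajectories then differ by less than $1/16$.

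Suppose that $j\le J$ is the first index with $\Theta^j(x)\notin D$. If $\Theta^j(x)\notin X_1\times X_2$, then $j\ge1$, and $\zeta^*$ fails a test as it passes the first gate at the end of turn $j$. Otherwise the next turn is defined, and by (3) it fails the test at the second gate.

In either case there is an interval of fixed length on which $\zeta$ pays $\pi\ge c$. It pays through that test when $v=1$, and through $\pi_0$ when $v=-1$. For large $C$ this contradicts (13).

Hence $\Theta^j(x)\in D$ for all $j\le J$. In particular $x$ lies in the rectangle of the instruction $\mathsf Z_2$ leaving $a$, and so represents $(a,N,0)$. The run from this configuration lasts at least $J$ steps, and Lemma 1(2) proves the claim.

**Step 5: the lower bound.** Consider a time at which $\varrho>0$ but $x_2\notin X_2$. If $v=-1$, then $\pi_0\ge m$. If $v=1$ and $u-z_2\in[-\ell-3,-\frac12]$, the test on $x_2$ gives $\pi\ge c\gamma(u)$. In the remaining case $B\ge c$ by Lemma 3(3). Thus $B+\pi\ge c\gamma(u)$ at all such times.

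Choose $p$ so large that
$$\kappa\le\frac c2\qquad\text{and}\qquad\sum_{N\ge0}C(N+1)(\kappa C)^{N+1}\le\frac12.$$
By (10), we have $\varrho\le\frac12(B+\pi)$ except at starting times.

Take a trajectory on $[0,\infty)$ for which (13) holds at no starting time. Let $A_N$ be its set of starting times of level $N$ in $[0,\tau]$. Those in the last $C(N+1)$ units of time have measure at most $C(N+1)$. For the others we integrate the reverse of (13) and use Fubini's theorem. This gives
$$\operatorname{meas}A_N\le C(N+1)\Big(1+C^{N+1}\int_0^\tau\pi\Big).$$
Multiplying by $\kappa^{N+1}$ and summing over $N$, we obtain
$$\int_0^\tau\varrho\le\frac12\int_0^\tau(B+\pi)+\frac12\Big(1+\int_0^\tau\pi\Big).$$
Since $\nu\le1$ and $B\ge0$, it follows from (6) that
$$\int_0^\tau(y_1-y_2)v\,ds\ge\inf H-H(\zeta(0))-\tfrac12\qquad\text{for all }\tau. \tag{14}$$

If $M$ does not halt, Step 4 shows that (14) holds for every trajectory. An input of finite total variation is covered by extending it arbitrarily. This proves part (1).

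**Step 6: the halting case.** Suppose that $M$ halts. Take the periodic run of Lemma 1(1) and its exact points. They give a periodic guided trajectory. Along it $B=\pi_0=0$, and all three tests vanish by (4). The reward is positive on the passage through the first gate in state $a$. By (6),
$$W_1-W_2=-\nu\oint\varrho\,ds<0.$$
By (D3), the work along this input tends to $-\infty$ from all initial outputs.

Finally, take any periodic input with $W_1<W_2$, together with its periodic response $\zeta$. Then (14) fails, so (13) holds at some starting time $s$. By Step 4, $\zeta$ stays within $\eta/100$ of $\zeta^*$ for $t_M$ turns. We may assume $t_M\ge1$. Let $\tau$ be the total duration of these turns.

By Lemma 1(2), each return of $\zeta^*$ to the first gate in this time has a state other than $a$. It therefore has $x_1\ge9$, whereas $x_1\le\frac32$ at time $s$. Between these returns $\zeta^*$ is away from the gate. Hence $\zeta(s+t)\ne\zeta(s)$ for all $t\in[\tau/2,\tau]$.

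Any period not exceeding $\tau$ would have a multiple in $[\tau/2,\tau]$, so the period of $\zeta$ exceeds $\tau$. The input reverses in each of the $t_M$ turns, and thus at least $t_M$ times per period. This proves part (2). ∎
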